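\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\M}{\mathbf M}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{The optimal strategy under a uniform VaR bound\\ for power utility functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the optimal feedback strategy of an investor with utility $x^\gamma$, $0<\gamma<1$, whose Value-at-Risk at a level $\alpha<1/2$ must stay below a fixed fraction of the pure bond portfolio at all times. The market is of Black--Scholes type, with deterministic coefficients and nonzero market price of risk. All adapted strategies with positive wealth are allowed. If Merton's strategy is not feasible, the optimum is determined by one curve, the unique solution of a two-phase free boundary problem for a forward and a backward heat equation. The bound is attained exactly on one time interval. Inside this interval the curve is $C^\infty$, and the optimal risky position jumps strictly upwards as wealth falls through the VaR floor.
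\end{abstract}

\section{Introduction}

We study Merton's problem \cite{Me} of maximizing the expected utility of terminal wealth when a Value-at-Risk (VaR) limit is in force during the whole investment period. At each time, wealth may lie below a given floor with probability at most $\alpha$. We ask how the investor should trade.

Basak and Shapiro \cite{BS} answered this question for a limit at maturity; see also Emmer, Kl\"uppelberg and Korn \cite{EKK}. Limits at finitely many dates are treated by Kraft and Steffensen \cite{KS} and by Chen, Nguyen and Stadje \cite{CNS}. Limits on short-horizon risk that are renewed along the path, as in \cite{CHI,SW}, form a different problem. The uniform bound is due to Kl\"uppelberg and Pergamenchtchikov \cite{KP}, who optimized over nonrandom strategies. Chouaf and Pergamenchtchikov \cite{CP} admitted random strategies. As the quantiles of wealth are then not computable, they bounded a more conservative risk measure, and their optimal strategy is again nonrandom. For general constraints on the law of a controlled process, Germain, Pham and Warin \cite{GPW} represent the value through an unconstrained problem in infinite dimension. Daudin \cite{Da} obtains optimal feedbacks when only the drift is controlled and the constraint is smooth. Here the volatility is controlled and the constraint involves an indicator function.

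In this paper we keep the ordinary quantile and find the optimal strategy among all adapted ones. We work in the market of \cite{KP,CP}, with $0<\gamma<1$ and almost everywhere nonzero market price of risk. Suppose that Merton's strategy violates the bound. We show that the bound is then attained exactly on one time interval. The optimal strategy and the law of the optimal wealth are given by Brownian motion killed on a curve over this interval. We do not have a closed formula for the curve. We characterize it by a free boundary condition and prove that it is smooth between its endpoints. Throughout the interior of the interval, the investor holds strictly more stock just below the floor than just above it. Thus near the floor the optimal wealth resembles the oscillating Brownian motion of \cite{KW}, and the nonrandom strategies of \cite{KP,CP} are not optimal.

The main difficulty is regularity, because the free boundary condition at a given time depends on both the past and the future of the curve. We show that the curve minimizes a weighted mass of the Brownian paths that cross it. We then compare it with its images under the projective (Appell) symmetries of the Brownian bridge. This adapts the classical device of comparing a minimizer with its translates \cite[Ch.~1]{Gi}. We also use the quantile method of portfolio choice (see \cite{HZ}) and total positivity \cite{Ka}.

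Section 2 describes the market and Section 3 states the results. They are proved in Section 4, with three technical lemmas left to the Appendix.

\section{The model}

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. A bond and $d$ stocks have prices
\[
dS_0(t)=r_tS_0(t)\,dt,\qquad
dS_i(t)=S_i(t)\Big(\mu_i(t)\,dt+\sum_{j=1}^d\sigma_{ij}(t)\,dW_j(t)\Big),\quad 0\le t\le T.
\]
The coefficients are deterministic and c\`adl\`ag, and $\sigma_t$ is invertible for almost all $t$. Put
\[
R_t=\int_0^tr_u\,du,\qquad \theta_t=\sigma_t^{-1}(\mu_t-r_t\one),\qquad \|\theta\|_t^2=\int_0^t|\theta_u|^2du .
\]
We assume throughout that $\Theta:=\|\theta\|_T^2<\infty$ and that $\theta_t\ne0$ for almost all $t$.

If $\pi_t$ is the vector of fractions of wealth held in the stocks, the control is $y_t=\sigma_t'\pi_t$. Let $\cY$ be the class of all progressively measurable $y$ with $\|y\|_T<\infty$ a.s. The wealth is the positive solution of
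\[
dX^y_t=X^y_t(r_t+y_t'\theta_t)\,dt+X^y_ty_t'\,dW_t,\qquad X^y_0=x>0 .
\]
For a fixed $0<\gamma<1$ the cost function is $J(x,y)=\E(X_T^y)^\gamma$. We write
\[
p=\frac1{1-\gamma},\qquad \nu=1-\frac p2,\qquad f(z)=e^{pz}-1 .
\]

\section{Optimisation problems}

\subsection{The Unconstrained Problem}

The maximum of $J(x,\cdot)$ over $\cY$ is attained at Merton's control $y_t=p\,\theta_t$; see \cite{Me}. If this control satisfies the risk bound below, it also solves the constrained problem.

\subsection{The Constrained Problem}

Fix $0<\alpha<1/2$ and $0<\zeta<1$. Let $\Phi$ be the standard normal distribution function and $\kappa=-\Phi^{-1}(\alpha)>0$.

\begin{definition}
For $y\in\cY$ the Value-at-Risk is
\[
{\rm VaR}_t(x,y,\alpha)=xe^{R_t}-\sup\{z:\ \P(X_t^y<z)\le\alpha\}.
\]
\end{definition}

Our problem is
\begin{equation}\label{prob}
\max_{y\in\cY}J(x,y)\quad\text{subject to}\quad {\rm VaR}_t(x,y,\alpha)\le\zeta xe^{R_t}\ \text{ for all }0\le t\le T.
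\end{equation}
We measure wealth in units of the floor and use $\|\theta\|_t^2$ as the clock, which we call market time. Define $\beta$ and $\wt X$ on $[0,\Theta]$ by
\[
\beta_{\|\theta\|_t^2}=\int_0^t\theta_u'\,dW_u,\qquad
\wt X_{\|\theta\|_t^2}=\frac{X^y_t}{(1-\zeta)xe^{R_t}} .
\]
Then $\beta$ is a Brownian motion and
\begin{equation}\label{norm}
d\wt X_t=a_t(dt+d\beta_t)+dN_t,\qquad \wt X_0=x_0:=(1-\zeta)^{-1}.
\end{equation}
The process $a$ comes from the component of $y$ along $\theta$. The local martingale $N$ comes from the orthogonal component, so $\langle N,\beta\rangle=0$. The constraint says that $\P(\wt X_t<1)\le\alpha$ on $[0,\Theta]$. Merton's control gives $\wt X_t=x_0e^{p(\beta_t+\nu t)}$, so it violates the bound exactly when
\begin{equation}\label{bind}
\ln x_0<p\max_{0\le t\le\Theta}(\kappa\sqrt t-\nu t).
\end{equation}

Under $\E^{t,z}$ let $B$ be a Brownian motion with drift $\nu$ and $B_t=z$, run in both time directions. Under $\wt\E^{t,z}$ the drift is $-p/2$. For $z_0\in\R$ and a compact set $\Gamma\subset(0,\Theta]\times\R$ put
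\begin{equation}\label{hw}
\begin{aligned}
w(t,z)&=\E^{t,z}\big[\one_{\{B_0\ge z_0\}}-\alpha;\ (u,B_u)\notin\Gamma\text{ for all }u\le t\big],\\
h(t,z)&=\wt\E^{t,z}\big[f(B_\Theta);\ (u,B_u)\notin\Gamma\text{ for all }u\ge t\big].
\end{aligned}
\end{equation}
Off $\Gamma$ and for $t>0$ these functions are smooth and satisfy
\begin{equation}\label{pde}
w_t=\tfrac12w_{zz}-\nu w_z,\qquad -h_t=\tfrac12h_{zz}-\tfrac p2h_z .
\end{equation}
For $\Gamma=\emptyset$ we get $h=f$ and
\[
w=w^0(t,z):=\Phi\Big(\frac{z-z_0-\nu t}{\sqrt t}\Big)-\alpha,
\quad\text{which vanishes at}\quad s^0(t):=z_0+\nu t-\kappa\sqrt t .
\]

Now let $0<t_0<t_1\le\Theta$, and let $\Gamma$ be the graph of a function $s\in C[t_0,t_1]\cap C^\infty(t_0,t_1)$ with
\begin{equation}\label{pin}
s(t_0)=s^0(t_0),\qquad s(t_1)=0 .
\end{equation}
Shifting paths vertically shows that $w$ and $h$ increase in $z$. By the strong maximum principle and Hopf's lemma, $w_z$ and $h_z$ are positive off $\Gamma$ and have positive limits $w_z^\pm(t)$, $h_z^\pm(t)$ at $s(t)\pm0$ for $t_0<t<t_1$. The probability of meeting $\Gamma$ has Gaussian decay in $z$, so
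\begin{equation}\label{asy}
(1+h(t,z))e^{-pz}\to1\quad\text{as }|z|\to\infty,\ \text{uniformly in }t.
\end{equation}

\begin{definition}\label{FB}
Such a quadruple $(z_0,t_0,t_1,s)$ solves the \emph{free boundary problem} if
\begin{itemize}
\item[(i)] $1+h(0,z_0)=x_0$;
\item[(ii)] $h_z^+w_z^+=h_z^-w_z^-$ and $h_z^-\ge h_z^+$ on $(t_0,t_1)$;
\item[(iii)] for $t\in(0,\Theta]\setminus[t_0,t_1]$, the function $w(t,\cdot)$ is negative at the zero of $h(t,\cdot)$.
\end{itemize}
\end{definition}

\begin{theorem}\label{T1}
Assume \eqref{bind}. Then the free boundary problem has exactly one solution. For this solution $h_z^-(t)>h_z^+(t)$ at every $t\in(t_0,t_1)$.
\end{theorem}

For $t\ne t_0,t_1$ define the function $\Sigma(t,\cdot)$ on $(0,\infty)$ by
\[
\Sigma\big(t,1+h(t,z)\big)=h_z(t,z+0).
\]

\begin{theorem}\label{T2}
Assume \eqref{bind}, and take the solution from Theorem \ref{T1}. The equation
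\begin{equation}\label{sde}
d\wt X^*_t=\Sigma(t,\wt X^*_t)(dt+d\beta_t),\qquad \wt X^*_0=x_0,
\end{equation}
has a unique positive solution, and it is adapted to $\beta$. Up to null sets, the only optimal control for \eqref{prob} is
\[
y_t^*=\frac{\Sigma(u,\wt X_u^*)}{\wt X^*_u}\,\theta_t,\qquad u=\|\theta\|_t^2 .
\]
The law of the optimal wealth is given by
\begin{equation}\label{law}
\P\big(\wt X_t^*\le1+h(t,z)\big)=\alpha+w(t,z),\qquad (t,z)\notin\Gamma,
\end{equation}
and the optimal value is
\[
J(x,y^*)=\big((1-\zeta)xe^{R_T}\big)^\gamma\int_\R e^{\gamma pz}\,w(\Theta,dz).
\]
The equality ${\rm VaR}_t(x,y^*,\alpha)=\zeta xe^{R_t}$ holds if and only if $t_0\le\|\theta\|_t^2\le t_1$.
\end{theorem}

\begin{theorem}\label{T3}
Assume \eqref{bind} and $\kappa\ge(2-p)\|\theta\|_T$. Then $t_1=\Theta$, so the bound remains active until maturity.
\end{theorem}

The last hypothesis holds whenever $\gamma\ge1/2$. It also follows from the condition $\kappa\ge2\|\theta\|_T$ of \cite{CP}.

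\begin{remark}
Before $t_0$ the investor replicates the claim $1+h(t_0,z_0+\beta_{t_0}+\nu t_0)$. After $t_1$ we have $h=f$, and she holds Merton's proportions. In between, $\Sigma(t,1-0)>\Sigma(t,1+0)$. By (ii) and \eqref{law}, the density of $\wt X^*_t$ then jumps upwards at the floor by the factor $(h_z^-/h_z^+)^2>1$. In particular no nonrandom control is optimal under \eqref{bind}. The Lagrange multiplier of the constraint has a smooth positive density on $(t_0,t_1)$; see \eqref{regret}.
\end{remark}

\section{Proofs}

From now on $t$ is market time and we drop the tilde from $\wt X$. Under the risk neutral measure $\Q$, the process $\beta_t+t$ is a Brownian motion and every wealth process is a local martingale. Put $U(x)=x^\gamma/\gamma$ and $Z_t^0=z_0+\beta_t+\nu t$. Except in $h_z^\pm$ and $w_z^\pm$, the superscripts $\pm$ on a function denote its positive and negative parts. We use the standard local $W^{2,1}_q$ and Schauder estimates for the Dirichlet and Neumann problems \cite[Ch.~IV]{LSU}.

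\subsection{A variational problem for the curve}

Fix $z_0$ and $0<t_0<t_1\le\Theta$. Let $\M=\int\E^{t,z}\,dz$. This $\sigma$-finite measure on paths does not depend on $t$ and is invariant under vertical translations. Let $\cS$ be the set of all bounded functions on $[t_0,t_1]$ satisfying \eqref{pin}. For $s\in\cS$ put
\[
L(s)=\M\big[\Pi;\ B-s\text{ takes both signs on }[t_0,t_1]\big],\qquad
\Pi=w^0(t_0,B_{t_0})\,e^{-B_{t_1}}f(B_{t_1}).
\]
The weight $\Pi$ is integrable over the paths that meet a given bounded set. It is nonnegative on $\{B\ge s\}$ and on $\{B\le s\}$. By translation invariance, the paths with $\inf(B-s)=0$ or $\sup(B-s)=0$ form a null set. Hence $L$ is continuous under uniform convergence.

\begin{proposition}\label{P1}
The functional $L$ has exactly one minimizer in $\cS$. It belongs to $C[t_0,t_1]\cap C^\infty(t_0,t_1)$ and satisfies $h_z^+w_z^+=h_z^-w_z^-$.
\end{proposition}

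\begin{proof}
Subtract the chord joining the two endpoints, rescale, and remove the drift by Girsanov's theorem. We may then assume that the interval is $[0,1]$, that $s(0)=s(1)=0$ on $\cS$, that $B$ has no drift, and that $\Pi=A_0(B_0)A_1(B_1)$, where
\[
A_i(z)=e^{c_iz}g_i(z),\qquad g_0(z)=\Phi(k_0z-\kappa)-\alpha,\qquad g_1(z)=e^{k_1z}-1,
\]
with $c_i\in\R$ and $k_i>0$. The $g_i$ increase and vanish at $0$, and
\begin{equation}\label{wts}
\Big|\frac{zA_i'(z)}{A_i(z)}\Big|\le C(1+|z|),\qquad
C^{-1}(|z|\wedge1)e^{-C|z|}\le|A_i(z)|\le Ce^{C|z|}.
\end{equation}

\emph{Step 1: approximation.} Let $s\in\cS$, $C_0>\sup|s|$ and $\varepsilon>0$. Choose compact sets of paths $K_+\subset\{B\ge s\}$ and $K_-\subset\{B\le s\}$ containing the constants $C_0$ and $-C_0$. We can arrange that the remaining paths in $\{B\ge s\}\cup\{B\le s\}$ that meet $[-C_0,C_0]$ have total weight less than $\varepsilon$. The median of the three functions $\max_{K_-}B$, $0$ and $\min_{K_+}B$ is a continuous element of $\cS$ lying between $K_-$ and $K_+$. The value of $L$ at this element is at most $L(s)+\varepsilon$. So $\inf L$ is approached by continuous curves, and hence by polygonal ones.

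\emph{Step 2: first variation.} For a continuous curve $s$ that is locally Lipschitz in $(0,1)$, put
\begin{align*}
u^s_\pm(t,z)&=\E^{t,z}[A_0^\pm(B_0);\ \pm(B-s)>0\text{ on }[0,t]],\\
v^s_\pm(t,z)&=\E^{t,z}[A_1^\pm(B_1);\ \pm(B-s)>0\text{ on }[t,1]].
\end{align*}
In the variable $y=|z-s(t)|$, each of these four functions solves
\begin{equation}\label{flat}
\epsilon\,u_t=\tfrac12u_{yy}+b(t)u_y\quad(y>0),\qquad u(t,0)=0 .
\end{equation}
Here $\epsilon=1$, $b=\pm s'$ for $u_\pm$, and $\epsilon=-1$, $b=\mp s'$ for $v_\pm$. So they are locally in $W_q^{2,1}$ up to $y=0$ for all $q<\infty$, and their $y$-derivatives are H\"older continuous. Denote these derivatives at $y=0$ by $W_\pm^s(t)$ for $u_\pm$ and by $H_\pm^s(t)$ for $v_\pm$. They are positive by Hopf's lemma. By the same estimates they are continuous under uniform convergence of curves with locally bounded Lipschitz constants. Put
\[
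\Xi^s=W_+^sH_+^s-W_-^sH_-^s .
\]
In the original variables, $\Xi^s$ is a positive multiple of $h_z^+w_z^+-h_z^-w_z^-$.

Let $s\le\bar s$ be two such curves in $\cS$ that agree outside a compact subinterval of $(0,1)$. Decompose the paths above $s$ at their first meeting with $\bar s$, and the paths below $\bar s$ at their first meeting with $s$. The density of the meeting time is half the normal derivative, so
\begin{equation}\label{var}
\begin{aligned}
L(\bar s)-L(s)&=\frac12\int\big[W_+^{\bar s}(t)\,v_+^s(t,\bar s(t))-W_-^s(t)\,v_-^{\bar s}(t,s(t))\big]dt\\
&=\frac12\int\Xi^s\,(\bar s-s)\,dt+o(\|\bar s-s\|_\infty).
\end{aligned}
\end{equation}
The expansion holds when one curve tends to the other, with a fixed subinterval and locally bounded Lipschitz constants.

\emph{Step 3: existence.} Let $\varphi(t)=-M(1-t)^{1/3}$, with $M$ as in Lemma \ref{barrier}, so that $\Xi^\varphi\le0$. Since the $g_i$ increase, also $\Xi^{\varphi-m}\le0$ for $m>0$.

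Take $s\in\cS$ as in Step 2 and put $s_m=s\vee(\varphi-m)$. This curve equals $s$ near both endpoints. At times when $s_m=\varphi-m$, inclusion of domains gives $\Xi^{s_m}\le\Xi^{\varphi-m}\le0$. By \eqref{var},
\[
\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\big(L(s_{m-\varepsilon})-L(s_m)\big)\le0 .
\]
As $s_m=s$ for large $m$, we get $L(s\vee\varphi)\le L(s)$.

This argument and Lemma \ref{barrier} use only \eqref{wts} and the monotonicity of the $g_i$. These properties survive reflection in space and reversal of time. So there is a minimizing sequence of continuous curves with
\begin{equation}\label{ends}
|s_j(t)|\le M\min(t,1-t)^{1/3}.
\end{equation}
Along a subsequence their graphs converge in the Hausdorff metric. Let $s(t)$ be the highest point of the limit set at time $t$. Then $s$ is upper semicontinuous and satisfies \eqref{ends}. If $B\ge s_j$ for infinitely many $j$, then $B\ge s$; the same holds with $\le$. By Fatou's lemma, $s$ is a minimizer.

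\emph{Step 4: Lipschitz continuity and uniqueness.} For small $\eta\in\R$ put
\[
k_\eta(t)=e^\eta t+e^{-\eta}(1-t),\qquad \vartheta_\eta(t)=\frac{e^\eta t}{k_\eta(t)},\qquad
(T_\eta B)_t=k_\eta(t)B_{\vartheta_\eta(t)} .
\]
Write a path as $a(1-t)+bt$ plus a bridge. Up to a constant, $\Pi\,d\M$ has the density
\[
\Lambda(a,b)=A_0(a)A_1(b)e^{-(a-b)^2/2}
\]
with respect to the product of $da\,db$ and the law of the Brownian bridge. The map $T_\eta$ preserves the covariance of the bridge and sends $(a,b)$ to $(e^{-\eta}a,e^\eta b)$. So it preserves this product measure. It also preserves the order of functions.

Let $s_1,s_2$ be minimizers, $0<m\le1$ and $\tilde s=T_\eta s_2-m$. Among bounded functions equal to $-m$ at both ends, $\tilde s$ minimizes the functional with density
\[
\wt\Lambda(a,b)=\Lambda\big(e^\eta(a+m),e^{-\eta}(b+m)\big).
\]
Put
\[
D_+=\{B\ge s_1\}\setminus\{B\ge\tilde s\},\qquad D_-=\{B\le\tilde s\}\setminus\{B\le s_1\}.
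\]
Comparing $s_1$ with $s_1\vee\tilde s$, and $\tilde s$ with $s_1\wedge\tilde s$, gives
\begin{equation}\label{cut}
\int_{D_-}\Lambda\le\int_{D_+}\Lambda,\qquad \int_{D_+}\wt\Lambda\le\int_{D_-}\wt\Lambda .
\end{equation}
On $D_+$ we have $a,b\ge0$, so $g_1(b+m)\ge e^{k_1m}g_1(b)$. On $D_-$ we have $a,b\le-m$. By \eqref{wts} and the monotonicity of the $g_i$,
\begin{equation}\label{ratio}
e^{-(c_0+c_1)m}\,\frac{\wt\Lambda}{\Lambda}\
\begin{cases}
\ge e^{k_1m-C|\eta|(1+a^2+b^2)}&\text{on }D_+,\\
\le e^{C|\eta|(1+a^2+b^2)}&\text{on }D_- .
\end{cases}
\end{equation}

We claim that
\begin{equation}\label{mom}
\int_{D_\pm}e^{(a^2+b^2)/8}\Lambda\le C\int_{D_\pm}\Lambda ,
\end{equation}
where $C$ depends on the curves only through a bound $C_0\ge1+\sup|s_1|+\sup|\tilde s|$. A path in $D_+$ with $a>C_0$ reaches the level $C_0$ at a first time $\tau<1$. Whether it belongs to $D_+$ depends only on $\tau$ and on the later path. Given these, $a$ has a density proportional to
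\[
A_0(a)(a-C_0)e^{-(a-C_0)^2/2\tau},\qquad a>C_0 .
\]
Since $(\ln A_0)'$ is bounded on $[1,\infty)$, the conditional mean of $e^{a^2/4}$ is bounded uniformly in $\tau$. Time reversal gives the same bound for $b$, and the Cauchy--Schwarz inequality gives \eqref{mom} for $D_+$. For $D_-$ use the level $-C_0$.

For small $\eta$, Jensen's inequality and \eqref{cut}--\eqref{mom} yield
\[
e^{k_1m-C|\eta|}\int_{D_+}\Lambda\le e^{C|\eta|}\int_{D_-}\Lambda\le e^{C|\eta|}\int_{D_+}\Lambda .
\]
So both integrals vanish when $m>2C|\eta|/k_1$. Nonempty open sets of paths have positive measure. Hence $\tilde s$ lies below the upper semicontinuous envelope of $s_1$, and $s_1$ lies above the lower semicontinuous envelope of $\tilde s$.

Take $s_1=s_2=s$ from Step 3. We get $s(\vartheta_\eta(t))\le s(t)+C|\eta|$ for all $t$ and all small $\eta$ of either sign. Since $\partial_\eta\vartheta_\eta=2\vartheta_\eta(1-\vartheta_\eta)$, the curve $s$ is locally Lipschitz in $(0,1)$. By \eqref{ends} it is continuous on $[0,1]$. If $\bar s$ is another minimizer, take $\eta=0$ and the pairs $(s,\bar s)$ and $(\bar s,s)$. This gives $|\bar s-s|\le m$ for every small $m>0$, so $\bar s=s$. Finally, \eqref{var} gives $\Xi^s=0$.

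\emph{Step 5: smoothness.} For each of the four solutions $u$ of \eqref{flat}, put $\omega=\ln u_y$ near $y=0$. The function $u_y$ is a weak solution of $\epsilon(u_y)_t=(\frac12u_{yy}+bu_y)_y$ with zero flux at $y=0$. Hence, weakly,
\[
\epsilon\,\omega_t-\tfrac12\omega_{yy}=\tfrac12\omega_y^2+b\,\omega_y,\qquad \omega_y(t,0)=-2b(t).
\]
Multiply $\omega$ by $\chi(t)$, where $\chi\in C_c^\infty(0,1)$, and by a cutoff in $y$ equal to $1$ near $0$. The Neumann heat kernel gives
\[
\chi(t)\omega(t,0)=\sqrt{2/\pi}\int_{\epsilon(t-\tau)>0}\frac{\chi(\tau)b(\tau)}{|t-\tau|^{1/2}}\,d\tau+\mathcal R(t).
\]
Here $\mathcal R$ is the trace of a solution with zero Neumann data. Its source is a polynomial in $\omega$, $\omega_y$ and $b$ with smooth compactly supported coefficients. The equation $\Xi^s=0$ says that $\ln W_+-\ln W_-+\ln H_+-\ln H_-=0$. Therefore
\[
I(t):=\int\frac{\operatorname{sign}(t-\tau)}{|t-\tau|^{1/2}}\,\chi(\tau)s'(\tau)\,d\tau
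\]
is a linear combination of the four remainders $\mathcal R$.

The symbol of this convolution is a nonzero multiple of $\operatorname{sign}(\xi)|\xi|^{-1/2}$, so it is elliptic of order $-1/2$. Thus $I\in C_{\rm loc}^{\delta+1/2}$ implies $\chi s'\in C^\delta$ whenever $\delta>0$ and $2\delta$ is not an integer \cite[Ch.~13, \S8]{Ta}.

At the start, the sources lie in every $L^q$, $q<\infty$. So $\mathcal R\in C^{5/6}$, and $s'\in C^{1/3}_{\rm loc}$. Suppose now that $s'\in C_{\rm loc}^\delta$ with $2\delta$ not an integer. Schauder estimates for \eqref{flat} show that the sources are H\"older of order $2\delta$ in $y$ and $\delta$ in $t$. Then $\mathcal R\in C^{1+\delta}$, and $s'\in C_{\rm loc}^{\delta+1/2}$. By induction $s\in C^\infty(0,1)$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

We prove existence and the strict inequality here. Uniqueness is proved at the end of Section \ref{S43}.

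\emph{Step 1: finitely many dates.} Let $\tau_k=k\Theta/n$. Given $(s_1,\dots,s_n)\in\R^n$, define $h^n$ backwards from $h^n(\Theta,\cdot)=f$. Between dates it solves the second equation in \eqref{pde}. At $\tau_k$ let $\rho_k$ be the zero of $h^n(\tau_k,\cdot)$, and put
\[
h^n(\tau_k-,z)=h^n(\tau_k,z)\one_{\{z\notin[s_k,\rho_k)\}} .
\]
The interval is empty if $s_k\ge\rho_k$. Each $h^n(t,\cdot)$ is continuous and strictly increasing, and
\[
f(z)\le h^n(t,z)\le\wt\E^{t,z}f^+(B_\Theta).
\]
Hence its zero $\rho^n(t)$ is at most $0$. Also, the root $z_0^n$ of $1+h^n(0,\cdot)=x_0$ lies in a fixed bounded set. Objects with index $n$ use $z_0^n$ in $Z^0$, $w^0$ and $s^0$.

Let $Z^n$ start at $z_0^n$ and have the increments of $Z^0$ between dates. At $\tau_k$ let $s_k'$ be the $\alpha$-quantile of $Z^n_{\tau_k-}$, and let $Z^n$ jump to $\rho_k$ if it lies in $[s_k',\rho_k)$. Then
\[
Z^0\le Z^n\le Z^0+\sup_t(Z_t^0)^- .
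\]
So the continuous map $(s_k)\mapsto(s_k')$ has bounded range. By Brouwer's theorem it has a fixed point, which we use from now on.

The process $X^n_t=1+h^n(t,Z^n_t)$ is a continuous $\Q$-martingale, and it equals $1$ whenever $Z^n$ jumps. Call $\tau_k$ \emph{binding} if $s_k<\rho_k$. We have $\P(X^n_{\tau_k}<1)\le\alpha$ at all dates, with equality at binding dates. If no date is binding, $X^n$ is Merton's wealth. So by \eqref{bind} there are binding dates for all large $n$. Let $t_0^n$ be the first and $t_1^n$ the last.

Put $w^n(t,z)=\P(Z_t^n\le z)-\alpha$, and let $s^n(t)\ge s^0(t)$ be its zero when $t$ is not a binding date. At a binding date $w^n$ is set to zero on $[s_k,\rho_k)$. So $w^n$ and $h^n$ are the functions \eqref{hw} for the union $K^n$ of the segments $\{\tau_k\}\times[s_k,\rho_k]$ at binding dates. Only positive values of $w^n$ and negative values of $h^n$ are removed. Hence, for $t<t'$,
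\begin{equation}\label{sub}
w^n(t',z)\le\E^{t',z}w^n(t,B_t),\qquad h^n(t,z)\ge\wt\E^{t,z}h^n(t',B_{t'}).
\end{equation}

\emph{Step 2: all dates in $[t_0^n,t_1^n]$ are binding.} Let $\tau_i<\tau_j$ be successive binding dates. By Lemma \ref{tangent}, $s^n-\rho^n$ is strictly convex on $(\tau_i,\tau_j)$. As $t\downarrow\tau_i$ we have $\rho^n(t)\to\rho_i$ and $\limsup s^n(t)\le\rho_i$. As $t\uparrow\tau_j$ we have $s^n(t)\to s_j$ and $\liminf\rho^n(t)\ge s_j$. Hence
\[
s^0\le s^n<\rho^n\le0\quad\text{on }(\tau_i,\tau_j),
\]
and so $j=i+1$.

\emph{Step 3: the limit interval.} Pass to a subsequence with $(z_0^n,t_0^n,t_1^n)\to(z_0,t_0,t_1)$. Then $s^0(t_0)\le0$. We show that $0<t_0<t_1$.

At a binding date $(h^n)^+$ vanishes below $s^0(\tau_k)$. Therefore
\[
x_0-1\le\wt\E^{0,z_0^n}\big[f^+(B_{t_1^n});\ B_{\tau_k}>s^0(\tau_k)\text{ for all }\tau_k\in[t_0^n,t_1^n]\big].
\]
Suppose that $t_0=0$, so that $z_0\le0$. If $t_1=0$, the right side tends to $f^+(z_0)=0$. If $t_1>0$, it tends to $0$ by the law of the iterated logarithm. Both contradict $x_0>1$.

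Suppose next that $t_0=t_1$ and $\ell:=s^0(t_0)<0$. At dates before $t_0^n$ we have $h^n(\tau_k,s^0(\tau_k))\ge0$. The sets $K^n$ accumulate only on $\{t_0\}\times[\ell,0]$. So for $0<t<t_0$,
\[
0\le\wt\E^{t,s^0(t)}\big[f(B_{t_0});\ B_{t_0}\notin[\ell,0]\big].
\]
As $t\uparrow t_0$ the right side tends to $f(\ell)/2<0$, a contradiction.

Suppose finally that $t_0=t_1$ and $s^0(t_0)=0$. The sum of the jumps of $Z^n$ is at most $\max|s^0|$ plus the oscillation of $Z^0$, both taken over $[t_0^n,t_1^n]$. This tends to $0$. So $X^n_\Theta\to e^{pZ_\Theta^0}$ in $L^2(\Q)$, and $X^n$ converges uniformly in probability to Merton's wealth. That wealth is then feasible, contrary to \eqref{bind}.

\emph{Step 4: a dual inequality.} Put
\[
G(z)=\max_{x>0}\{U(x)-e^{-z}(x-1)\},\qquad L_n=\int G'(z)\,(w^0-w^n)(t_1^n,z)\,dz .
\]
The maximum is attained at $x=e^{pz}$, and $G'(z)=e^{-z}f(z)$. We claim that
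\begin{equation}\label{dual}
\limsup_n L_n\le\min_{\cS}L .
\end{equation}

Let $s$ be the minimizer from Proposition \ref{P1}, extended by constants. Let $\wh Z$ start at $z_0^n$ and move like $Z^0$, except at binding dates. At such a date replace it by $\wh Z\vee s(\tau_k)$ if it lies above its own $\alpha$-quantile, and by $\wh Z\wedge s(\tau_k)$ otherwise. Let $\hat z_{k-}$, $\hat z_k$ and $q_k$ be the quantile functions of $\wh Z_{\tau_k-}$, $\wh Z_{\tau_k}$ and $X^n_{\tau_k}$. Put
\[
D_k=e^{-(p-1)\tau_k/2}\int_0^1e^{-\hat z_k(u)}(q_k(u)-1)\,du .
\]

We show that $D_{k+1}\le D_k$. On an extension of the probability space write $X^n_{\tau_k}=q_k(\Upsilon)$, with $\Upsilon$ uniform and, together with the past, independent of the later increments of $\beta$. The variable $Z'=\hat z_k(\Upsilon)+Z^0_{\tau_{k+1}}-Z^0_{\tau_k}$ has quantile function $\hat z_{(k+1)-}$. The process $e^{-Z_t^0-(p-1)t/2}$ is a multiple of the density process of $\Q$. Using this and the Hardy--Littlewood rearrangement inequality, we get
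\[
e^{(p-1)\tau_{k+1}/2}D_k=\E\,e^{-Z'}(X^n_{\tau_{k+1}}-1)\ge\int_0^1e^{-\hat z_{(k+1)-}}(q_{k+1}-1)\,du .
\]
At a binding date, $\hat z$ is raised only for $u>\alpha$, where $q\ge1$. It is lowered only for $u<\alpha$, where $q\le1$. Both changes decrease the last integral. So $D_{k+1}\le D_k$.

On the other hand, $e^{-Z_t^n-(p-1)t/2}(X_t^n-1)$ has no jumps and is a martingale with initial value $D_0$. At $\tau_l=t_1^n$ we have $X^n=e^{pZ^n}$. Therefore
\[
\E G(\wh Z_{\tau_l})\ge\E U(X^n_{\tau_l})-e^{(p-1)\tau_l/2}D_l
\ge\E U(X^n_{\tau_l})-e^{(p-1)\tau_l/2}D_0=\E G(Z^n_{\tau_l}).
\]
Put $\hat w^n(t,z)=\P(\wh Z_t\le z)-\alpha$. Integration by parts gives
\begin{equation}\label{dual2}
L_n\le\int G'(z)\,(w^0-\hat w^n)(t_1^n,z)\,dz .
\end{equation}

At a binding date $\hat w^n$ is replaced by $(\hat w^n)^+$ above $s(\tau_k)$ and by $-(\hat w^n)^-$ below it. Let $z>\eta>0$. Follow $B$ backwards from $(t_1^n,z)$ until the first date at which $B\le s+\eta$, or until $t_0^n$. Along these dates $\hat w^n(\tau_k,B_{\tau_k})$ is a bounded supermartingale. Its final value is nonnegative unless $B-s$ drops by $\eta$ or more in one step, and this has probability $o(1)$. If the path reaches $t_0^n$ above $s$, the final value is $(w^0)^+$. Letting $n\to\infty$ and then $\eta\downarrow0$, we obtain
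\[
\liminf_n\hat w^n(t_1^n,z)\ge\E^{t_1,z}\big[w^0(t_0,B_{t_0});\ B>s\text{ on }[t_0,t_1]\big].
\]
For $z<0$ the symmetric argument bounds the upper limit by the corresponding expectation over $\{B<s\}$. The function $G'$ has the sign of $z$, and $|\wh Z|\le C+2\sup|\beta|$. So Fatou's lemma in \eqref{dual2} gives \eqref{dual}.

\emph{Step 5: passage to the limit.} Let $\Gamma_n$ be the union of $K^n$ and the graph of $s^n$ between binding dates. Define $\Gamma_n'$ in the same way from $\rho^n$. Both are uniformly bounded compact connected sets joining $(t_0^n,s^0(t_0^n))$ to $(t_1^n,0)$. By optional stopping, $K^n$ may be replaced in \eqref{hw} by $\Gamma_n$ for $w^n$, and by $\Gamma_n'$ for $h^n$.

Let $\Pi_n$ be $\Pi$ with the parameters $z_0^n,t_0^n,t_1^n$. Conditioning on $B_{t_1^n}$ gives the first two equalities in
\[
L_n=\M[\Pi_n;B\text{ meets }\Gamma_n]=\M[\Pi_n;B\text{ meets }K^n]=\M[\Pi_n;B\text{ meets }\Gamma_n'].
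\]
The third follows by conditioning on $B_{t_0^n}$, since the factor $e^{-B_{t_1^n}}$ changes the drift $\nu$ into $-p/2$.

Let $\Gamma_\infty$ be a Hausdorff limit point of either sequence. A path with points of $\Gamma_\infty$ strictly on both sides eventually meets the approximating sets, because they are connected. Paths that only touch $\Gamma_\infty$ form a null set. So \eqref{dual} gives
\[
\M[\Pi;B\text{ meets }\Gamma_\infty]\le\min L .
\]
Hence every element of $\cS$ with graph in $\Gamma_\infty$ is a minimizer, and so equals $s$. Thus $\Gamma_\infty$ consists of the graph $\Gamma$ of $s$ and possibly vertical segments at its ends. A nontrivial segment would make the left side larger than $L(s)$, so there is none.

Therefore $\Gamma_n$ and $\Gamma'_n$ converge to $\Gamma$, and $s\le0$. By \eqref{hw} and interior estimates, $w^n\to w$ (for $t>0$) and $h^n\to h$ locally uniformly off $\Gamma$.

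Condition (i) follows. The equality in (ii) holds by Proposition \ref{P1}. The inequalities \eqref{sub} pass to the limit. If $h_z^+(t)>h_z^-(t)$, then $\wt\E^{t,s(t)}h(t+\delta,B_{t+\delta})\ge c\sqrt\delta$ for small $\delta$, contrary to \eqref{sub}. This proves (ii).

For $t\notin[t_0,t_1]$ let $s(t)$ and $\rho(t)$ be the zeros of $w$ and $h$. Nearby dates are not binding, so $s-\rho\ge0$. By Lemma \ref{tangent}, $s-\rho$ is strictly convex on $(0,t_0)$ and on $(t_1,\Theta]$. As in Step 2, its upper limit at $t_0$, respectively $t_1$, is at most $0$. So it has no zero in these intervals, which proves (iii).

\emph{Step 6: the jump is strict.} Suppose that $h_z^-(t_*)=h_z^+(t_*)$ for some $t_*\in(t_0,t_1)$. Let $\ell$ be the tangent to $s$ at $t_*$, and put $c=\ell'-\nu$ and $d=\ell-s$. Define
\[
g(t,y)=e^{cy+c^2t/2}w(t,\ell(t)+y),\qquad E(t,y)=g(t,y)+g(t,-y).
\]
Then $g_t=\frac12g_{yy}$ off the curve $y=-d(t)$. Across this curve $g_y$ has a smooth jump $j(t)$. By (ii), $j\ge0$ and $j(t_*)=0$, so also $j'(t_*)=0$.

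Put $\tau=t_*-t$. Since $g$ vanishes on the curve and $d=O(\tau^2)$, on each side
\[
g=a_1y+a_3(y^3-3\tau y)+O(y^4+\tau^2).
\]
The coefficients agree on the two sides because $j(t_*)=j'(t_*)=0$. Hence
\begin{equation}\label{four}
E(t,y)=O(y^4+\tau^2)\quad\text{near }(t_*,0).
\end{equation}
In particular $w(t_*,\cdot)$ is $C^2$ at its zero, and by the same argument so is $h(t_*,\cdot)$. Lemma \ref{tangent} shows that $d\ge0$ before $t_*$ and that $E(t_*,\cdot)$ is negative somewhere.

Fix a small $\delta>0$. Then $E(t_*-\delta,\cdot)$ is negative somewhere. It is also positive for small $y>0$. This is clear if $d(t_*-\delta)>0$ or $j(t_*-\delta)>0$. If both vanished, $\ell$ would be the tangent at $t_*-\delta$, and Lemma \ref{tangent} would give $s(t_*)>\ell(t_*)$. So by Lemma \ref{signs} there is $y_0>0$ with
\[
(y_0-y)E(t_*-\delta,y)\ge0\quad\text{for all }y>0 .
\]

For $0<\tau\le\delta$ put
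\[
\psi(t,y)=\frac{y\,e^{-y^2/2\tau}}{\tau^{3/2}}\Big(y_0^2-3\delta+\frac{3\delta^2}{\tau}-\frac{\delta^2y^2}{\tau^2}\Big),
\qquad I(t)=\int_0^\infty E\psi\,dy .
\]
The function $\psi$ is a combination of the first and third derivatives of the heat kernel, so $\psi_t+\frac12\psi_{yy}=0$. Also $\psi_y(t,0)>0$ and $\psi(t,y)\le y\psi_y(t,0)$. At $\tau=\delta$ the bracket equals $y_0^2-y^2$, so $I(t_*-\delta)>0$. Green's formula gives
\[
2I'(t)=E(t,0)\psi_y(t,0)-j(t)\psi(t,d(t))\ge\psi_y(t,0)\big(E(t,0)-j(t)d(t)\big).
\]
Near $t_*$ we have $E(t,0)\ge a_1d(t)$ with $a_1>0$, while $j(t)\to0$. So $I$ is nondecreasing if $\delta$ is small. But \eqref{four} gives $I(t)=O(\sqrt\tau)\to0$, a contradiction. \hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}\label{S43}

We start from an arbitrary solution of the free boundary problem. Let $z(t,\cdot)$ be the generalized inverse of $1+h(t,\cdot)$.

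\emph{Step 1: the equation.} By \eqref{pde} and It\^o's formula, as long as $Z_t=z(t,X_t^*)$ is off $\Gamma$, equation \eqref{sde} is equivalent to $dZ=d\beta+\nu\,dt$. So $Z=Z^0$ until it meets $\Gamma$, and a.s.\ this does not happen by time $t_0$.

On compact subsets of $(t_0,t_1)\times(0,\infty)$, the function $\Sigma$ is bounded above and away from zero. There it also satisfies $|\Sigma(t,x)-\Sigma(t,x')|^2\le|g(x)-g(x')|$ with the increasing function $g(x)=C(x+\one_{\{x\ge1\}})$. Under these conditions the driftless equation under $\Q$ has a weak solution \cite[Theorem 2.6.1]{Kr}, and pathwise uniqueness holds \cite{LG}. By the Yamada--Watanabe theorem and localization, \eqref{sde} has a unique solution up to explosion or $t_1$, and it is strong.

Measuring $Z$ from its last visit to $\Gamma$ gives $|Z|\le C+2\sup|\beta|$. By \eqref{asy} there is no explosion, and $X^*$ is a martingale bounded in $L^2(\Q)$ with a positive limit at $t_1$. After $t_1$ the equation is linear. In particular $y^*\in\cY$.

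\emph{Step 2: the law.} Formula \eqref{law} is clear for $t\le t_0$. On $(t_0,t_1)$ put $F(t,x)=\alpha+w(t,z(t,x))$. By \eqref{pde}, for $x\ne1$,
\[
F_t=\tfrac12(\Sigma^2F_x)_x-\Sigma F_x .
\]
Both $F$ and $\Sigma^2F_x=h_zw_z$ are continuous at $x=1$, the latter by (ii). So the equation holds across $x=1$ in the sense of distributions, and $F(t,dx)$ solves the Fokker--Planck equation of \eqref{sde}.

We use the superposition principle \cite[Theorem 2.5]{Tr}. It states that a weakly continuous probability solution of a Fokker--Planck equation, with coefficients integrable against it, consists of the marginals of a weak solution of the stochastic equation. It applies on each $[t',t'']\subset(t_0,t_1)$. By uniqueness in law, the total variation distance between $F(t,dx)$ and the law of $X_t^*$ does not increase in $t$. As $t\downarrow t_0$, the laws $w(t,dz)$ and $\P(Z_t\in dz)$ both tend to $w^0(t_0,dz)$ in total variation, by Scheff\'e's lemma and Step 1. So the distance is zero.

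This proves \eqref{law} on $(t_0,t_1)$. It extends to $t_1$ by continuity, and beyond $t_1$ because both sides then evolve freely. Consequently $\P(X_t^*<1)=\alpha$ on $[t_0,t_1)$. This probability is at most $\alpha$ at $t_1$, and by (iii) it is less than $\alpha$ outside $[t_0,t_1]$. The formula for $J(x,y^*)$ follows from \eqref{law}.

\emph{Step 3: optimality.} Put
\[
Y(t,x)=e^{-z(t,x)+(p-1)(\Theta-t)/2},\qquad V(t,x)=\int_1^xY(t,x')\,dx' .
\]
The function $V$ is continuous, $V(\Theta,x)=U(x)-U(1)$, and $|V|\le C(1+x^\gamma)$ by \eqref{asy}. For $t\ne t_0,t_1$ and $x\ne1$, equation \eqref{pde} gives $V_{xx}=-Y/\Sigma$ and $Y_t=\frac12Y(1-\Sigma_x)$. Hence $(V_t+\frac12Y\Sigma)_x=0$. Since $V_t(t,1)=0$,
\[
V_t+\tfrac12Y\Sigma=e(t)+\lambda(t)\one_{\{x<1\}},
\]
where
\[
e(t)=\tfrac12Y(t,1)\Sigma(t,1),\qquad
\lambda(t)=\tfrac12Y(t,1)\big(h_z^-(t)-h_z^+(t)\big)\one_{(t_0,t_1)}(t)\ge0 .
\]

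Let $X$ be any wealth process \eqref{norm}. Away from $t_0$ and $t_1$, the derivatives $V_t$ and $V_x$ are continuous and $V_{xx}$ has at most a jump at $x=1$. So It\^o's formula applies, and the drift of $V(t,X_t)$ is
\[
\big(e(t)+\lambda(t)\one_{\{X_t<1\}}\big)dt-d\mathcal A_t,\qquad
d\mathcal A_t=\frac{Y}{2\Sigma}\big((a_t-\Sigma)^2dt+d\langle N\rangle_t\big).
\]
Here $Y$ and $\Sigma$ are evaluated at $(t,X_t)$. Since $\Q(\sup_t X_t>c)\le x_0/c$, H\"older's inequality gives $\E\sup_tX_t^\gamma<\infty$. So we may localize and take expectations on compact time intervals that avoid $t_0$ and $t_1$. It also follows that $\E V(t,X_t)$ is continuous on $[0,\Theta]$.

Subtract the resulting identity from the one for $X^*$, and let the intervals exhaust $[0,\Theta]$. For feasible $X$ we obtain
\begin{equation}\label{regret}
\E U(X_\Theta^*)-\E U(X_\Theta)=\int_{t_0}^{t_1}\lambda(t)\big(\alpha-\P(X_t<1)\big)dt+\E\mathcal A_\Theta\ge0 .
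\end{equation}
Equality forces $N=0$ and $a_t=\Sigma(t,X_t)$, so $X=X^*$ by Step 1.

\emph{Step 4: uniqueness in Theorem \ref{T1}.} By Step 3, two solutions of the free boundary problem give the same $X^*$. By Step 2 they have the same $t_0$ and $t_1$. Since $X_t^*$ has a positive density for $t\notin\{0,t_0,t_1\}$, they have the same $\Sigma$. So the two functions $h(t,\cdot)$ differ by a translation, which is trivial by \eqref{asy}. Hence $s$ and $z_0$ coincide as well.

In particular $s\le0$, as for the solution constructed above. This gives $w(t_1,z)\to0$ as $z\uparrow0$, so $\P(X^*_{t_1}<1)=\alpha$. For $t>0$ the distribution function of $X_t^*$ is strictly increasing on $(0,\infty)$, and for $t\ne t_1$ it is continuous. So its $\alpha$-quantile equals $1$ exactly for $t\in[t_0,t_1]$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T3}}

Put $v=t_1-t_0$ and $g(z)=\Phi(z/\sqrt{t_0}-\kappa)-\alpha$. Since $s\le0$, we have $g\le w^0(t_0,\cdot)$, and for $z\ne0$
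\[
w(t_1,z)\ge\E^{t_1,z}\big[g(B_{t_0});\ B\ne0\text{ on }[t_0,t_1]\big].
\]
The right side vanishes at $z=0$. Its one-sided slopes there are
\[
\omega_\pm=C\int_0^\infty y\,e^{-y^2/2v\mp\nu y}\,|g(\pm y)|\,dy ,
\]
with the same constant $C>0$. Thus $\omega_+-\omega_-$ is a positive multiple of
\[
\iint_{0<x<y}y\,e^{-y^2/2v-x^2/2t_0}\sinh\Big(\frac{\kappa x}{\sqrt{t_0}}-\nu y\Big)dx\,dy .
\]
Substitute $x=\sqrt{t_0}\,\varrho u$ and $y=\sqrt v\,\varrho\sqrt{1-u^2}$, and put $u_1=\sqrt{v/t_1}$. Up to a positive factor the integral becomes
\[
\int_0^\infty\varrho^2e^{-\varrho^2/2}\int_0^{u_1}\sinh\Big(\varrho\big(\kappa u-\nu\sqrt{v(1-u^2)}\big)\Big)du\,d\varrho .
\]
The hypothesis $\kappa\ge2\nu\sqrt\Theta$ gives $\nu\sqrt{v(1-u^2)}<\kappa u_1/2$ for $u>0$. The integral of $\sinh(\varrho\kappa(u-u_1/2))$ over $(0,u_1)$ is zero. Hence $\omega_+>\omega_-$.

If $t_1<\Theta$, it follows that
\[
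w(t_1+\delta,0)\ge(\omega_+-\omega_-)\sqrt{\delta/2\pi}+o(\sqrt\delta)>0
\]
for small $\delta>0$. This contradicts (iii), since $h=f$ after $t_1$. \hfill$\Box$

\section{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\subsection{Sign changes}

Say that a function $g$ has property (P) if for all $l,c\in\R$ the function
\[
E_{l,c}(y)=e^{cy}g(l+y)+e^{-cy}g(l-y),\qquad y>0,
\]
is a.e.\ nonnegative on some interval, possibly empty, and a.e.\ nonpositive outside it. For continuous $g$ this means that $E_{l,c}$ never takes the signs $+,-,+$ in this order.

\begin{lemma}\label{signs}
For every $t$, the functions $w^n(t,\cdot)$ and $z\mapsto-h^n(t,-z)$ have property (P). So do their limits.
\end{lemma}

\begin{proof}
For $g=\one_{[z_0,\infty)}-\alpha$, the function $E_{l,c}$ has constant sign for $y<|z_0-l|$. Afterwards it equals $(1-\alpha)e^{cy}-\alpha e^{-cy}$. Since $\alpha<1/2$, this expression is positive exactly on an initial segment of $(0,\infty)$. So (P) holds. For $g(z)=-f(-z)$,
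\[
E_{l,c}(y)=2\cosh(cy)-2e^{-pl}\cosh((c-p)y).
\]
This changes sign at most once, because the ratio of the two hyperbolic cosines is monotone.

The functions in the lemma arise from these two by two operations. The first is convolution with a Gaussian law of some variance $\delta$. It turns $E_{l,c}$ into a positive multiple of
\[
\int_0^\infty e^{-(x^2+y^2)/2\delta}\cosh(xy/\delta)\,E_{l',c}(x)\,dx
\]
for some $l'$. This kernel is totally positive, because $\cosh(xy/\delta)$ is a power series in $xy$ with nonnegative coefficients. Such a kernel does not increase the number of sign changes, and if it preserves their number, it preserves their order \cite[Ch.~5, \S3]{Ka}. So (P) is preserved.

The second operation sets an increasing function $g$ to zero on an interval $(s,\rho)$, where $g(s)=0$. Afterwards $E_{l,c}\le0$ for $y<\rho-l$. For $y>\rho-l$ the first term of $E_{l,c}$ is positive and unchanged, and the second can only change from a positive value to zero. So the sign of $E_{l,c}$ is unchanged there, and (P) is preserved.

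Finally, (P) passes to almost everywhere limits.
\end{proof}

\begin{lemma}\label{tangent}
Let $(w,h)$ be $(w^n,h^n)$ or the limit pair, with zero curves $s$ and $\rho$. Suppose that these curves are smooth near $t_*$, and that $w(t_*,\cdot)$ and $h(t_*,\cdot)$ are $C^2$ near their zeros. Then:
\begin{itemize}
\item[(a)] for $g=w(t_*,\cdot)$, $l=s(t_*)$ and $c=s'(t_*)-\nu$, we have $E_{l,c}\le0$ and $E_{l,c}\not\equiv0$;
\item[(b)] after $t_*$, the curve $s$ lies strictly above its tangent at $t_*$;
\item[(c)] before $t_*$, the curve $\rho$ lies on or below its tangent at $t_*$.
\end{itemize}
In particular, on a time interval without killing, $s$ is strictly convex and $\rho$ is concave.
\end{lemma}

\begin{proof}
Differentiating $w(t,s(t))=0$ and using \eqref{pde} gives
\[
E_{l,c}''(0)=2(w_{zz}+2cw_z)=0 .
\]
Suppose that $E_{l,c}(y_2)>0$ for some $y_2$. Decrease $c$ slightly. Then $E''(0)<0$, so $E(y_1)<0$ for some $0<y_1<y_2$. Next increase $l$ slightly, so that $E(0)>0$. This produces the signs $+,-,+$, contrary to Lemma \ref{signs}. So $E_{l,c}\le0$. If it vanished identically, $e^{2cy}$ would tend to $\alpha/(1-\alpha)$ as $y\to\infty$, which is impossible. This proves (a).

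Let $\ell$ be the tangent to $s$ at $t_*$. By \eqref{sub}, $w(t_*+\delta,\ell(t_*+\delta))$ is at most a positive multiple of
\[
\int_0^\infty e^{-y^2/2\delta}E_{l,c}(y)\,dy<0 .
\]
This proves (b). The same argument for $-h(\Theta-t,-z)$, without the strict inequality, proves (c).
\end{proof}

\subsection{The barrier}

\begin{lemma}\label{barrier}
Assume \eqref{wts} and let $\varphi(t)=-M(1-t)^{1/3}$. If $M$ is large enough, then $\Xi^\varphi\le0$ on $(0,1)$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be a three-dimensional Bessel process started at $0$. For a curve $\phi\in C^2[0,t]$ put $\psi(u)=\phi'(t-u)$. Girsanov's theorem and the Doob transform of killed Brownian motion give
\begin{equation}\label{bes}
W_\pm^\phi(t)=\E\Big[\frac{A_0^\pm(\phi(0)\pm\mathcal B_t)}{\mathcal B_t}
\exp\Big(\pm\int_0^t\psi\,d\mathcal B-\frac12\int_0^t\psi^2du\Big)\Big].
\end{equation}
The time-reversed formula holds for $H_\pm$.

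Let $M\ge1$, $\tau=1-t$ and $j=M\tau^{-1/6}$. Then $M\le j$, $|\varphi(t)|=j\sqrt\tau$ and $1/\tau\le j^6$. The constants below do not depend on $M$ or $t$.

For $\phi=\varphi$ we have $\int_0^t\psi^2du\le j^2/3$ and
\[
\E\int_0^t\psi\,d\mathcal B\le CM\int_0^\infty(\tau+u)^{-2/3}u^{-1/2}du\le Cj .
\]
So \eqref{wts} and Jensen's inequality in \eqref{bes} give
\[
W_-^\varphi(t)\ge t^{-1/2}e^{-j^2/6-Cj}.
\]
The convex curve $\varphi$ lies above its tangent at $t$, whose slope is $b=j/(3\sqrt\tau)$. Formula \eqref{bes} for this tangent gives
\[
W_+^\varphi(t)\le C\int_0^\infty\frac y{t^{3/2}}\,e^{-(y-bt)^2/2t+C|\varphi(t)+y-bt|}\,dy\le t^{-1/2}e^{Cj}.
\]
On $[t,1]$ the curve lies above the constant $\varphi(t)$. Hence
\[
H_-^\varphi(t)\ge\E\frac{A_1^-(\varphi(t)-\mathcal B_\tau)}{\mathcal B_\tau}\ge e^{-Cj},\qquad
H_+^\varphi(t)\le\E\frac{A_1^+(\varphi(t)+\mathcal B_\tau)}{\mathcal B_\tau}\le e^{-j^2/2+Cj}.
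\]
The last bound holds because the integrand vanishes unless $\mathcal B_\tau>j\sqrt\tau$. Altogether
\[
\frac{W_+^\varphi H_+^\varphi}{W_-^\varphi H_-^\varphi}\le e^{-j^2/3+Cj}.
\]
Since $j\ge M$, this is at most $1$ for large $M$.
\end{proof}

\end{document}
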